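\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\prox}{\operatorname{Prox}}
\newcommand{\Gmax}{G_{\max}}
\newcommand{\Gmin}{G_{\min}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{\bf Broximal Gradient Descent with Prescribed Radii:\\ Polylogarithmic Complexity in Every Fixed Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Broximal gradient descent (BGD) controls its steps by radii instead of stepsizes. We show that, when the schedule must be fixed in advance, this choice changes the complexity from polynomial to polylogarithmic. We construct an explicit deterministic list of $(d\log\frac1\epsilon)^{\mathcal O(d)}$ radii for which the last iterate of BGD has relative error at most $\epsilon$ on every unconstrained smooth convex problem in $\R^d$, given a bound on the initial distance. The method stores only its current point. It uses only the direction of the gradient, and it performs no test, restart or averaging. In contrast, every method with prescribed stepsizes and momentum coefficients needs $\Omega(\epsilon^{-1/2})$ iterations, already for $d=1$. The result extends to composite problems $\min_x f(x)+g(x)$ with any proper, closed, convex $g$, through a memoryless safeguard that is inactive when $g\equiv0$. We also obtain a single infinite sequence of radii, independent of the dimension and of all problem constants, for which the best of the first $K$ iterates has error at most $\exp(-K^{1/(700d)})$ for all large $K$. The analysis is based on two master theorems that hold for arbitrary radii. The constants are very large, and the schedule is not meant for computation.
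\end{abstract}

\section{Introduction}

We study the problem
\begin{equation}\label{p:p}
\min_{x\in\R^d} F(x):=f(x)+g(x),
\end{equation}
in which $f$ is convex with an $L$-Lipschitz gradient and $g$ is proper, closed and convex. We write $x_\star$ for a minimizer and $F_\star$ for the optimal value. Our question is how fast a gradient method can solve \eqref{p:p} if its whole schedule is written down before the problem is seen.

\paragraph{Prescribed stepsizes.} For stepsizes the answer is polynomial in $1/\epsilon$. Gradient descent with a constant stepsize has the rate $\mathcal O(1/K)$. Long steps \citep{grimmer} improve on it, and the silver schedule \citep{silver} attains $\mathcal O(K^{-\log_2(1+\sqrt2)})$, which is the best dimension-free rate for predetermined stepsizes \citep{yeliu,jeong}. Momentum gives $\mathcal O(1/K^2)$. A small dimension does not remove this last barrier: \citet{arjevani} proved that methods with obliviously scheduled coefficients need $\Omega(\epsilon^{-1/2})$ iterations in every dimension. Cutting-plane methods need only $\mathcal O(d\log\frac1\epsilon)$ gradients \citep{ny}, but they store past observations and compute each query from them.

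\paragraph{From stepsizes to radii.} Broximal gradient descent, introduced for constrained problems by \citet{broxgd} and for \eqref{p:p} by \citet{qr}, is the iteration
\begin{equation}\label{eq:bgd}
x_{k+1}\in\operatorname*{argmin}_{\|z-x_k\|\le t_k}\ \langle\nabla f(x_k),z\rangle+g(z).
\end{equation}
For $g\equiv0$ it reads $x_{k+1}=x_k-t_k\nabla f(x_k)/\|\nabla f(x_k)\|$. \citet{qr} show that BGD contains proximal gradient descent (PGD), and that prescribed radii recover the standard rates of PGD. This leaves open whether prescribed radii can do anything that prescribed stepsizes cannot.

On the real line they can: the radii $R/2,R/4,\dots$ perform bisection. In the plane this argument breaks down. In a narrow valley, a long step is useful only if it starts almost exactly on the floor. A method without feedback cannot tell whether it has reached the floor, nor whether the valley has ended, and it cannot take back a step that was too long. We show that a suitable list of radii overcomes these obstacles in every dimension.

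\paragraph{Related work.} Prescribed step lengths go back to the subgradient method, where geometric schedules converge linearly under a conditioning assumption \citep{goffin}. For general smooth convex objectives, the guarantees that we know of for prescribed radii are of order $1/K$ or slower \citep{broxgd,qr,rq,takezawa}. Faster convergence of plain gradient steps is known under structural assumptions. \citet{bsls} interleave long and short steps recursively to minimize sums of non-interacting, well-conditioned functions, and \citet{ddj} obtain a nearly linear rate with adaptive stepsizes under fourth-order growth. The idea of repairing a long step with many short ones is common to those works and to ours. Table~\ref{tab} gives a summary.

We borrow three further ideas. Comparing a discrete scheme with a monotone flow is classical \citep{brezis,kobayashi}. We count almost obtuse vectors by the polynomial method of \citet{dgs}. Finally, our main recursion follows the pattern ``half budget, full budget one level down, half budget'' of the parity game algorithms of \citet{parys} and \citet{lpsw}.

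\begin{table}[t]
\centering\footnotesize
\caption{Iterations needed to reach relative accuracy $\epsilon$ for smooth convex $f$ on $\R^d$, with $d$ fixed and $g\equiv0$.}\label{tab}
\begin{tabular}{@{}lll@{}}
\toprule
Work & Fixed in advance & Iterations\\
\midrule
\citet{silver} & stepsizes & $\mathcal O(\epsilon^{-0.787})$\\
\citet{arjevani} & stepsizes and momentum coefficients & $\Omega(\epsilon^{-1/2})$\\
\citet{qr} & radii & $\mathcal O(\epsilon^{-1})$\\
This paper & radii & $(\log\frac1\epsilon)^{\mathcal O(d)}$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Contributions.}
\begin{itemize}
\item \textbf{Master theorems for arbitrary radii.} Theorem~\ref{th:track} rests on the fact that the iterates stay within $(\sum_kt_k^2)^{1/2}$ of the subgradient flow of $F$, however large the implicit stepsizes are. Theorem~\ref{th:anchor} shows that an earlier iterate with a small subgradient imposes a new restriction on later subgradient directions. Only $\mathcal O(d)$ such restrictions can coexist.
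\item \textbf{Polylogarithmic complexity without feedback.} Theorem~\ref{th:main} gives a deterministic list of at most $(1000dH)^{306d}$ radii whose last iterate has relative error $\mathcal O(2^{-H})$. The list does not depend on $L$. No strong convexity, growth condition or higher smoothness is assumed. For $g\equiv0$ the method is exactly \eqref{eq:bgd}; for general $g$ the prescribed radius is safeguarded as in Algorithm~\ref{alg}.
\item \textbf{One sequence for all problems.} Corollary~\ref{co:universal} removes the dependence of the schedule on the dimension, the initial distance and the accuracy.
\end{itemize}

\section{Notation, Assumptions, and the Algorithm}

\paragraph{Notation.} The norm is Euclidean, and $\cB(x,r)$ is the closed ball with center $x$ and radius $r$. The \emph{slope} of $F$ at $x$ is
\[
s(x):=\min\{\|v\| : v\in\partial F(x)\},
\]
with $s(x)=+\infty$ if $\partial F(x)=\emptyset$. By convexity, $F(x)-F(z)\le s(x)\|x-z\|$ whenever $s(x)$ is finite. With the model $m_x(z):=\langle\nabla f(x),z\rangle+g(z)$, let
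\begin{equation}\label{eq:psi}
\psi_x(\gamma):=\max_z\left\{2\gamma\bigl(m_x(x)-m_x(z)\bigr)-\|z-x\|^2\right\},\qquad\gamma>0.
\end{equation}
The maximizer is the PGD point $\prox_{\gamma g}(x-\gamma\nabla f(x))$. In the notation of \citet{qr}, $\psi_x(\gamma)=\gamma^2\mathcal D_g(x,\gamma)$, where $\mathcal D_g$ is the quantity in the proximal P{\L} condition of \citet{karimi}.

\paragraph{Standing assumption.} All results are stated under the following conditions.

\begin{assumption}\label{as}
(i) $f$ is convex and $L$-smooth on $\R^d$, with $L>0$; (ii) $g$ is proper, closed and convex; (iii) $F$ has a minimizer $x_\star$; (iv) $s(x_0)<+\infty$.
\end{assumption}

Condition (iv) holds at every feasible point if $g$ is finite or an indicator function, and after one PGD step in general.

\paragraph{The algorithm.} Algorithm~\ref{alg} takes a list of radii and has no other parameter. If $g\equiv0$, then $\psi_x(\gamma)=\gamma^2\|\nabla f(x)\|^2$, and the algorithm is \eqref{eq:bgd} with exactly the prescribed radii. For general $g$, each step is a PGD step of length at most $t_k$, and hence a step of \eqref{eq:bgd} with a radius of at most $t_k$ \citep[Theorem~4.1]{qr}. Like \eqref{eq:bgd}, it requires one gradient and a scalar search over proximal points. We assume exact arithmetic and an exact search.

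\begin{algorithm}[t]
\caption{BGD with prescribed, safeguarded radii}\label{alg}
\begin{algorithmic}[1]
\Require initial point $x_0$; radii $t_0,t_1,\dots>0$
\For{$k=0,1,2,\dots$}
\State If $s(x_k)=0$, set $x_{k+1}=x_k$
\State Otherwise, solve $\psi_{x_k}(\gamma_k)=t_k^2$ and set $x_{k+1}=\prox_{\gamma_kg}(x_k-\gamma_k\nabla f(x_k))$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lm:step}
Let $0<s(x_k)<+\infty$. Then
\begin{itemize}
\item[(i)] $\gamma_k$ exists, is unique, and satisfies $\gamma_k\ge t_k/s(x_k)$;
\item[(ii)] $\|x_{k+1}-x_k\|\le t_k$, and for every $y\in\operatorname{dom}g$,
\begin{equation}\label{eq:step}
\|x_{k+1}-y\|^2\le\|x_k-y\|^2+t_k^2-2\gamma_k\bigl(F(x_k)-F(y)\bigr);
\end{equation}
\item[(iii)] either $s(x_{k+1})\le2Lt_k$, or both $s(x_{k+1})\le s(x_k)$ and $F(x_{k+1})\le F(x_k)-\frac{t_k}2s(x_{k+1})$.
\end{itemize}
\end{lemma}

\begin{remark}\label{rem:safeguard}
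The purpose of the safeguard is \eqref{eq:step}, which can fail for \eqref{eq:bgd} when $g\not\equiv0$. Let $g$ be the indicator function of $\{(u,v):|v|\le\kappa u\}$ and $f(u,v)=\frac12(v^2+\kappa^2u)$, so that $x_\star=0$. From $x_k=(1,\kappa)$, the step \eqref{eq:bgd} with radius $t$ tends to $(1+t,0)$ as $\kappa\to0^+$. In the limit, the squared distance to $x_\star$ grows by $2t+t^2$.
\end{remark}

\section{Master theorems}

A \emph{segment} is a sequence $x_a,\dots,x_b$ of consecutive iterates, none of which is a minimizer. Its \emph{cost} and its \emph{time} are
\[
Q:=\sum_{k=a}^{b-1}t_k^2,\qquad\Gamma:=\sum_{k=a}^{b-1}\gamma_k,
\]
and its \emph{diameter} is the largest distance between two of its iterates. The cost is known in advance, whereas the time depends on the problem. Since one long step can raise the slope enormously, we measure progress by the slope at nearby points.

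\begin{definition}
A point $x$ is \emph{$(r,G)$-close} if some $y\in\cB(x,r)$ has $s(y)\le G$.
\end{definition}

\begin{theorem}\label{th:track}
Consider a segment $x_a,\dots,x_b$ with $b>a$, and let $x_a$ be $(r,G)$-close. Then
\begin{itemize}
\item[(i)] every iterate of the segment is $(\sqrt{r^2+Q},G)$-close;
\item[(ii)] $x_b$ is $(\sqrt Q,\ G+r/\Gamma)$-close;
\item[(iii)] $x_b$ is $\bigl(\sqrt Q,\ (\|x_b-x_a\|+\sqrt Q)/\Gamma\bigr)$-close;
\item[(iv)] if $r>0$ and the segment consists of $n$ consecutive segments of diameter at least $\ell$, then
\[
n(\ell-2\sqrt Q)\le\Gamma G+r+r\ln\max\{1,\Gamma s(x_a)/r\}.
\]
\end{itemize}
\end{theorem}

By (ii), the aim is to accumulate much time at little cost. By Lemma~\ref{lm:step}(i), this requires taking long steps from points of small slope. Reaching such points is again a problem of the original kind. The next notion measures the sense in which it is an easier one.

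\begin{definition}
A point $x$ is \emph{$(j,\rho,G)$-anchored}, where $\rho>0$, if there are points $y_1,\dots,y_j$, called \emph{anchors}, with $s(y_i)\le G$ and $\|y_i-x\|\ge\rho$, whose directions $e_i:=(y_i-x)/\|y_i-x\|$ satisfy $\langle e_i,e_{i'}\rangle\le\frac1{2d}$ for $i\ne i'$. For $j=0$ the condition is empty.
\end{definition}

\begin{lemma}\label{lm:count}
If $s(x)<+\infty$ and $x$ is $(4d,\rho,G)$-anchored, then $s(x)\le2dG$.
\end{lemma}

\begin{theorem}\label{th:anchor}
Let $P\ge32d$ and $\rho,G>0$. Consider a segment $x_a,\dots,x_b$ of diameter at most $\rho/P$ in which no iterate is $(\rho,G)$-close, and let $x_b$ be $(j,\rho,G/P)$-anchored. Suppose that $\sigma:=\|x_a-x_b\|$ is positive, that
\begin{equation}\label{eq:second}
\sigma\ge PQ/\rho,
\end{equation}
and that $x_a$ is $(\sigma/P,G')$-close. Then $x_b$ is $(2\sigma,G')$-close and $(j+1,\sigma/2,G')$-anchored.
\end{theorem}

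Thus the past of the trajectory supplies a new anchor, although the algorithm does not remember it. The threshold in \eqref{eq:second} is proportional to $Q$, whereas Theorem~\ref{th:track} resolves positions only up to $\sqrt Q$. This quadratic gain will reduce $H$ length scales to about $\log_2H$ classes.

\section{Convex case with prescribed radii}

\subsection{The schedule}

Fix integers $d,H\ge1$, and let
\[
P:=1000\,dH,\qquad M:=\lceil\log_2H\rceil.
\]
We define finite lists of radii. A comma denotes concatenation, and $A^{\times n}$ denotes $n$ consecutive copies of $A$. Let $Z(r):=(P^{-44}r)^{\times P^{46}}$, and let $V_{4d}(\rho)$ be the empty list. Once $V_j$ is defined, set
\[
E_j(r):=V_j(P^{-19}r)^{\times P^{22}},\qquad
C_j(r):=E_j(r),\,E_j(P^{-1}r),\dots,E_j(P^{1-H}r),\,Z(P^{-H}r).
\]
For $j=4d-1,\dots,0$, we build $V_j(\rho)$ from $C_{j+1}$. Let
\[
B_j(\ell):=\bigl(C_{j+1}(2P^{-12}\ell),\ P^{-32}\ell\bigr)^{\times P^{37}},\qquad
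\ell_c:=P^{-2^c}\rho,\qquad r_c:=P^{-12}\ell_c.
\]
For $0\le c,m\le M$, define lists $U(c,m)$, which also depend on $j$ and $\rho$, by
\begin{align}
U(M,m)&:=Z(\ell_M),\notag\\
U(c,0)&:=B_j(\ell_c),\,B_j(P^{-1}\ell_c),\dots,B_j(P^{1-H}\ell_c),\,Z(P^{-H}\ell_c)&&(c<M),\notag\\
U(c,m)&:=U(c,m-1),\ C_{j+1}(r_c),\ U(c+1,m),\ U(c,m-1)&&(c<M,\ m\ge1).\label{eq:rec}
\end{align}
Finally, let $V_j(\rho):=U(0,M)$.

\subsection{Last-iterate convergence}

\begin{theorem}\label{th:main}
Let $R>0$. The list $C_0(R)$ consists of
\[
K\le(1000\,dH)^{306d}
\]
radii. Let Assumption~\ref{as} hold with $\|x_0-x_\star\|\le R$, and let $\Gmax:=\max\{s(x_0),2LR\}$. Then Algorithm~\ref{alg} with these radii satisfies
\[
s(x_K)\le10\cdot2^{-H}\Gmax,\qquad F(x_K)-F_\star\le15\cdot2^{-H}\Gmax R.
\]
In particular, for $g\equiv0$, the iteration $x_{k+1}=x_k-t_k\nabla f(x_k)/\|\nabla f(x_k)\|$, stopped if it meets a minimizer, gives $\|\nabla f(x_K)\|\le20\cdot2^{-H}LR$.
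\end{theorem}

For relative accuracy $\epsilon$ we take $H=\log_2\frac1\epsilon+\mathcal O(1)$. The number of iterations is then polylogarithmic in $1/\epsilon$ for fixed $d$, and it is $\epsilon^{-o(1)}$ as long as $d=o(\log\frac1\epsilon/\log\log\frac1\epsilon)$. Some dependence on $d$ is unavoidable for every first-order method \citep{ny}.

The proof is a downward induction on the number $j$ of anchors. Given $j$ anchors, $C_j$ turns closeness to a point of small slope into a small slope at the last iterate, and $V_j$ makes the iterates travel unless such a point is already near. Inside $V_j$, the list $U(c,m)$ either travels the distance $\ell_c$ or divides the slope by about $P^{2^m}$. Suppose that \eqref{eq:rec} does not travel that far. Its first part then achieves half of the required reduction, on a logarithmic scale. The second part undoes the damage caused by steps that were too long. The third part either completes the reduction or travels the distance $\ell_{c+1}=\ell_c^2/\rho$. In the latter case Theorem~\ref{th:anchor} yields an anchor at the reduced slope, and with it the fourth part achieves the other half. Since both $c$ and $m$ are at most $\lceil\log_2H\rceil$, the recursion has size polynomial in $H$.

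\begin{remark}[Comparison with prescribed stepsizes]
We recall the polynomial argument behind the lower bound of \citet{arjevani}, in terms of gradient norms. Let $x_{k+1}=x_0-\sum_{i\le k}h_{k,i}\nabla f(x_i)$ with any prescribed real $h_{k,i}$. On $f(x)=\frac\lambda2x^2$ with $x_0=R$, we have $f'(x_K)=Rq(\lambda)$ for a polynomial $q$ of degree at most $K+1$ with $q'(0)=1$. By Markov's inequality for polynomials, some $\lambda\in(0,L]$ gives $|f'(x_K)|\ge LR/(2(K+1)^2)$. So no choice of such coefficients matches Theorem~\ref{th:main} as $H\to\infty$, in any dimension.
\end{remark}

\subsection{What if $d$, $R$ and the accuracy are unknown?}

The lists for different parameters can be run one after another, without ever returning to $x_0$.

\begin{corollary}\label{co:universal}
There is an explicit sequence $\{t_k\}_{k\ge0}$ of positive numbers with the following property. For every $d$, and every problem in $\R^d$ and initial point satisfying Assumption~\ref{as}, Algorithm~\ref{alg} gives
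\[
\min_{0\le k\le K}\max\{s(x_k),\,F(x_k)-F_\star\}\le\exp\bigl(-K^{1/(700d)}\bigr)
\]
for all $K\ge K_0$, where $K_0$ depends only on $d$, $L$, $s(x_0)$ and $\|x_0-x_\star\|$.
\end{corollary}

The minimum over $k$ cannot be dropped here. A sequence that works from every initial point has $\sum_kt_k=+\infty$, so $t_k\ge k^{-2}$ infinitely often. On $f(x)=\frac12x^2$, one endpoint of a step of length $t_k$ has slope at least $t_k/2$.

\section{Conclusion}

In fixed dimension, prescribed radii solve smooth convex problems in polylogarithmically many iterations, while prescribed stepsizes need polynomially many, even with momentum. The normalization of the step is the only nonlinearity that this requires. We have not optimized the constants, and we do not know the smallest exponent attainable by prescribed radii. For $g\not\equiv0$, our proof needs the safeguard of Algorithm~\ref{alg} (Remark~\ref{rem:safeguard}), and we leave open whether \eqref{eq:bgd} without it admits a schedule of comparable length.

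\appendix

\section{Proof of Lemma~\ref{lm:step}}

Write $x,x^+,t,\gamma,m$ for $x_k,x_{k+1},t_k,\gamma_k,m_{x_k}$, and note that $\partial m(x)=\partial F(x)$.

\emph{(i)} The function $\psi_x$ is a supremum of affine functions of $\gamma$, so it is convex. Since $m(x)-m(z)\le s(x)\|z-x\|$, we have $0\le\psi_x(\gamma)\le\gamma^2s(x)^2$. Since $s(x)>0$, some $z$ has $m(z)<m(x)$, and so $\psi_x(\gamma)\to+\infty$ as $\gamma\to+\infty$. Hence $\psi_x$ is continuous, tends to $0$ at $0$, and is strictly increasing where it is positive. The claim follows.

\emph{(ii)} The function $2\gamma m(z)+\|z-x\|^2$ is $2$-strongly convex. It is minimized at $x^+$, with value $2\gamma m(x)-t^2$. Therefore
\[
2\gamma m(y)+\|y-x\|^2\ge2\gamma m(x)-t^2+\|y-x^+\|^2.
\]
Convexity of $f$ gives $m(x)-m(y)\ge F(x)-F(y)$, which proves \eqref{eq:step}. Taking $y=x$ gives $\|x^+-x\|\le t$.

\emph{(iii)} The optimality condition for $x^+$ shows that
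\[
v:=\tfrac1\gamma\bigl[(x-\gamma\nabla f(x))-(x^+-\gamma\nabla f(x^+))\bigr]\in\partial F(x^+).
\]
If $\gamma>1/L$, then $\|v\|\le t/\gamma+Lt\le2Lt$. If $\gamma\le1/L$, the map $I-\gamma\nabla f$ is nonexpansive, so $s(x^+)\le t/\gamma\le s(x)$. In that case smoothness also gives
\[
F(x^+)\le F(x)+m(x^+)-m(x)+\frac{\|x^+-x\|^2}{2\gamma}=F(x)-\frac{t^2}{2\gamma}\le F(x)-\frac t2s(x^+).
\]

\section{Proofs for the master theorems}

We use the following facts about the subgradient flow \citep[Theorems~3.1 and~3.2]{brezis}. From every point of finite slope there starts a Lipschitz curve $y:[0,\infty)\to\R^d$ along which $s(y(\tau))$ is nonincreasing and $F(y(\tau))$ is absolutely continuous. For almost every $\tau$, the vector $-y'(\tau)$ is the element of least norm in $\partial F(y(\tau))$, and $(F\circ y)'(\tau)=-s(y(\tau))^2$.

Let $z\in\operatorname{dom}g$. Then $\frac{d}{du}\|y(u)-z\|^2\le-2(F(y(u))-F(z))$ for almost every $u$, and $F(y(u))\ge F(y(\tau))+(\tau-u)s(y(\tau))^2$ for $u\le\tau$. Integration over $[0,\tau]$ gives
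\begin{equation}\label{eq:flow}
\|y(\tau)-z\|^2+\tau^2s(y(\tau))^2\le\|y(0)-z\|^2-2\tau\bigl(F(y(\tau))-F(z)\bigr).
\end{equation}
For $\tau>0$ this implies the standard estimates
\begin{equation}\label{eq:speed}
s(y(\tau))\le s(z)+\frac{\|y(0)-z\|}\tau,\qquad s(y(\tau))\le\frac{\|y(0)-y(\tau)\|}\tau.
\end{equation}
For the first, use $-2\tau(F(y(\tau))-F(z))\le2\tau s(z)\|y(\tau)-z\|\le\tau^2s(z)^2+\|y(\tau)-z\|^2$. For the second, take $z=y(\tau)$.

\subsection{Proof of Theorem~\ref{th:track}}

Let $y$ be the flow from any point of finite slope, and put $y_k:=y(\gamma_a+\dots+\gamma_{k-1})$ for $a\le k\le b$. Apply \eqref{eq:flow} to the flow from $y_k$ with $z=x_k$, and apply \eqref{eq:step} with the reference point $y_{k+1}$:
\begin{align*}
\|y_{k+1}-x_k\|^2&\le\|y_k-x_k\|^2-2\gamma_k\bigl(F(y_{k+1})-F(x_k)\bigr),\\
\|x_{k+1}-y_{k+1}\|^2&\le\|x_k-y_{k+1}\|^2+t_k^2-2\gamma_k\bigl(F(x_k)-F(y_{k+1})\bigr).
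\end{align*}
The objective values cancel in the sum. Hence
\begin{equation}\label{eq:shadow}
\|x_k-y_k\|^2\le\|x_a-y(0)\|^2+Q,\qquad a\le k\le b.
\end{equation}

For (i), start the flow at a point of $\cB(x_a,r)$ with slope at most $G$. For the other claims, start it at $x_a$, so that $\|x_k-y_k\|\le\sqrt Q$. Claims (ii) and (iii) follow from the two bounds in \eqref{eq:speed} at $\tau=\Gamma$. In (iv), the flow has length at least $\ell-2\sqrt Q$ during each of the $n$ segments. By \eqref{eq:speed}, its total length is at most $\int_0^\Gamma\min\{s(x_a),G+r/\tau\}\,d\tau$. Splitting this integral at $\tau=\min\{\Gamma,r/s(x_a)\}$ gives the stated bound.

\subsection{Proof of Lemma~\ref{lm:count}}

Let $\alpha:=\frac1{2d}$, and consider $n$ unit vectors $e_i\in\R^d$ whose Gram matrix $A$ has off-diagonal entries at most $\alpha$. Then $(A_{ii'}+1)(A_{ii'}-\alpha)$ is nonpositive for $i\ne i'$ and at most $2$ for $i=i'$. Since $A$ has trace $n$ and rank at most $d$, we have $\sum_{i,i'}A_{ii'}^2\ge n^2/d$. Thus
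\[
2n\ge\sum_{i,i'}A_{ii'}^2+(1-\alpha)\Bigl\|\sum_ie_i\Bigr\|^2-\alpha n^2\ge\frac{n^2}{2d},
\]
that is, $n\le4d$.

Now let $e_1,\dots,e_{4d}$ be the directions of the anchors, and let $v\in\partial F(x)$ have norm $s(x)$. Monotonicity of $\partial F$ gives $\langle v,e_i\rangle\le s(y_i)\le G$. If $\|v\|>2dG$, then adding $v/\|v\|$ produces $4d+1$ vectors as above, which is impossible.

\subsection{Proof of Theorem~\ref{th:anchor}}

\textbf{Step 1: The time is small.} Start the flow at an iterate $z$ of the segment with the least value of $F$. All points of $\cB(z,\rho)$ have slope greater than $G$. The flow therefore reaches length $\rho$ in finite time, at a point $w\in\cB(z,\rho)$ with $F(w)\le F(z)-G\rho$. All iterates of the segment lie within $2\rho$ of $w$. Summing \eqref{eq:step} with $y=w$ gives
\[
2\Gamma G\rho\le\|x_a-w\|^2-\|x_b-w\|^2+Q\le4\rho\sigma+Q.
\]
By \eqref{eq:second}, it follows that $\Gamma G\le3\sigma$.

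\textbf{Step 2: The direction to $x_a$ is almost obtuse to the old anchors.} Let $y_i$ be an anchor of $x_b$, with direction $e_i$ and distance $D:=\|y_i-x_b\|\ge\rho$. Every iterate $x_k$ of the segment lies within $2D$ of $y_i$, so $F(y_i)-F(x_k)\le2DG/P$. Summing \eqref{eq:step} with $y=y_i$ gives
\[
D^2\le\|x_a-y_i\|^2+Q+\frac{4D\Gamma G}P=D^2-2D\langle x_a-x_b,e_i\rangle+\sigma^2+Q+\frac{4D\Gamma G}P.
\]
Using $\sigma\le\rho/P$, \eqref{eq:second} and Step~1, we obtain
\[
\langle x_a-x_b,e_i\rangle\le\frac{\sigma^2+Q}{2\rho}+\frac{2\Gamma G}P\le\frac{7\sigma}P.
\]

\textbf{Step 3: The new anchor.} Choose $y_{j+1}\in\cB(x_a,\sigma/P)$ with $s(y_{j+1})\le G'$. Its distance from $x_b$ lies in $[\sigma/2,2\sigma]$, so $x_b$ is $(2\sigma,G')$-close. Its direction satisfies
\[
\langle e_{j+1},e_i\rangle\le\frac{8\sigma/P}{\sigma/2}=\frac{16}P\le\frac1{2d},\qquad i\le j.
\]
Since $x_a$ is not $(\rho,G)$-close, we have $G'>G$. The old anchors therefore have slope at most $G'$, and their distance from $x_b$ is at least $\rho\ge\sigma/2$. This completes the proof.

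\section{Proofs for the convex case}

\subsection{Cost and length of the schedule}

We write $Q[A]$ for the sum of the squares of the entries of a list $A$.

\begin{lemma}\label{lm:cost}
The lists satisfy
\begin{gather*}
Q[Z(r)]=P^{-42}r^2,\qquad Q[V_j(\rho)]\le P^{-26}\rho^2,\qquad Q[E_j(r)]\le P^{-42}r^2,\\
Q[C_j(r)]\le P^{-41}r^2,\qquad Q[B_j(\ell)]\le2P^{-27}\ell^2,\qquad Q[U(c,m)]\le r_c^2.
\end{gather*}
Moreover, $C_0(R)$ has at most $P^{306d}$ entries.
\end{lemma}

\begin{proof}
The identity for $Z$ and the bound for $V_{4d}$ are immediate. The bound for $V_j$ gives the one for $E_j$, and a geometric sum gives the one for $C_j$.

Assume the bound for $C_{j+1}$. Then $Q[C_{j+1}(2P^{-12}\ell)]\le4P^{-65}\ell^2\le(P^{-32}\ell)^2$, which gives the bound for $B_j$. Hence $U(c,0)$ and $C_{j+1}(r_c)$ each cost at most $P^{-26}\ell_c^2$, and $U(M,m)$ costs at most $P^{-26}\ell_M^2$. We have $\ell_{c+1}\le\ell_c/P$, and $2\cdot4^{m-1}+1+4^mP^{-2}\le4^m$ for $m\ge1$. Induction along \eqref{eq:rec} thus yields $Q[U(c,m)]\le4^mP^{-26}\ell_c^2$. Since $4^M\le4H^2\le P^2$, this is at most $r_c^2$. For $c=0$ we obtain the bound for $V_j$.

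Let $N_j$ be the number of entries of $C_j$, so that $N_j\ge N_{4d}=P^{46}$. By induction, expanding \eqref{eq:rec} writes $U(c,m)$ as at most $4^{M-c+m}$ lists of the types $Z$, $C_{j+1}$ and $U(\cdot,0)$. Each of them has at most $HP^{37}(N_{j+1}+1)+P^{46}\le P^{38}N_{j+1}$ entries. So $V_j$ has at most $P^{42}N_{j+1}$ entries, and
\[
N_j\le HP^{64}N_{j+1}+P^{46}\le P^{65}N_{j+1}.
\]
Hence $N_0\le P^{260d+46}\le P^{306d}$.
\end{proof}

\subsection{The statements to be proved by induction}

Until the end of Appendix~\ref{sec:mainproof}, we consider the run in Theorem~\ref{th:main}. We may assume that no iterate is a minimizer, since the theorem is trivial otherwise. Let $\Gmin:=2^{-H}\Gmax$. All radii are at most $R$, so Lemma~\ref{lm:step}(iii) gives
\begin{equation}\label{eq:gmax}
s(x_k)\le\Gmax\qquad\text{for all }k.
\end{equation}
A segment \emph{follows} a list if its radii are the entries of that list. We first treat the lists of short steps.

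\begin{lemma}\label{lm:short}
Let a segment $x_a,\dots,x_b$ follow $Z(r)$ with $r\le2^{-H}R$, and suppose that $s(x_b)>\Gmin$. Then its diameter is at least $r$. If moreover $x_a$ is $(r,G)$-close, then $s(x_b)\le5G$.
\end{lemma}

\begin{proof}
The radius $t=P^{-44}r$ satisfies $2Lt\le\Gmin$. Going backward from $x_b$, we see that the second alternative of Lemma~\ref{lm:step}(iii) holds at every step. The slopes are therefore nonincreasing and lie in $(\Gmin,\Gmax]$, which is a union of $H$ dyadic intervals. Let $n:=P^{45}$. Since $P^{46}/H\ge n+1$, there are iterates $x_k,\dots,x_{k+n}$ whose slopes lie in $[S/2,S]$, where $S:=s(x_k)\ge s(x_b)$. As $nt=Pr$,
\[
F(x_k)-F(x_{k+n})\ge PrS/4.
\]
The left-hand side is at most $S\|x_k-x_{k+n}\|$, which proves the first claim.

For the second, Theorem~\ref{th:track}(i) gives $y\in\cB(x_k,2r)$ with $s(y)\le G$. Then $F(x_k)-F(y)\le2rS$ and $F(y)-F(x_{k+n})\le(P+2)rG$. Hence $(P/4-2)S\le(P+2)G$, and $S\le5G$.
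\end{proof}

Call a point $x$ \emph{$(j,G)$-regular} if $s(x)\le G$, or if there is $\sigma>0$ for which $x$ is both $(4\sigma,G)$-close and $(j,\sigma,G/P)$-anchored. The conclusion of Theorem~\ref{th:anchor} implies that $x_b$ is $(j+1,PG')$-regular.

We prove the following two statements for $0\le j\le4d$.
\begin{itemize}
\item[$(\mathrm V_j)$] Let $0<\rho\le R$ and $G\ge\Gmin$. Suppose that a segment follows $V_j(\rho)$, that all its iterates are $(j,\rho,G/P)$-anchored, and that none is $(\rho,G)$-close. Then its diameter is at least $\rho/P$.
\item[$(\mathrm C_j)$] Let $0<r\le R$, $G\ge\Gmin$ and $\eta\ge0$. Suppose that a segment follows $C_j(r)$ from an $(r,G)$-close point, and that each of its iterates is $(j,G)$-regular or $(\eta,G)$-close. Then its last iterate is $(4P\eta,10G)$-close.
\end{itemize}
For $\eta=0$, the conclusion of $(\mathrm C_j)$ says that the last iterate has slope at most $10G$.

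Statement $(\mathrm V_{4d})$ holds because its hypotheses cannot be met. Indeed, by Lemma~\ref{lm:count}, a $(4d,\rho,G/P)$-anchored iterate has slope at most $G$, and is thus $(\rho,G)$-close. It remains to prove two implications.

\subsection{$(\mathrm V_j)$ implies $(\mathrm C_j)$}

For $0\le i\le H$, let $R_i:=P^{-i}r$ and $G_i:=(1+1/P)^iG\le2G$. We claim that if $i<H$, $R_i\ge2P\eta$, and the part $E_j(R_i)$ starts at an $(R_i,G_i)$-close point, then it ends at an $(R_{i+1},G_{i+1})$-close point.

Let $\rho:=P^{-19}R_i$, and let $Q$ and $\Gamma$ be the cost and the time of this part. By Lemma~\ref{lm:cost}, $\sqrt Q\le\rho/P^2$. If some iterate of the part is $(R_i/(2P),G_i)$-close, the claim follows from Theorem~\ref{th:track}(i).

Suppose that none is. Then no iterate of the part is $(\rho,G_i)$-close or $(\eta,G)$-close. So each one is $(j,G)$-regular through some $\sigma$ with $4\sigma>R_i/(2P)$, and is therefore $(j,\rho,G_i/P)$-anchored. By $(\mathrm V_j)$, each of the $P^{22}$ copies of $V_j(\rho)$ has diameter at least $\rho/P$. Theorem~\ref{th:track}(iv) and \eqref{eq:gmax} give
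\[
\frac{P^2R_i}2=P^{22}\frac\rho{2P}\le\Gamma G_i+R_i+R_i\ln\max\{1,\Gamma\Gmax/R_i\}.
\]
If $\Gamma G_i\le PR_i$, then $\Gamma\Gmax/R_i\le2^HP$, and the right-hand side is at most $(P+1+H+\ln P)R_i\le2PR_i$. This is impossible. Hence $R_i/\Gamma<G_i/P$, and the claim follows from Theorem~\ref{th:track}(ii).

If $R_i\ge2P\eta$ for all $i<H$, the final part $Z(R_H)$ starts at an $(R_H,2G)$-close point. By Lemma~\ref{lm:short}, it ends with slope at most $\max\{\Gmin,10G\}=10G$. Otherwise, let $i<H$ be the first index with $R_i<2P\eta$. The part $E_j(R_i)$ starts at an $(R_i,2G)$-close point, and the cost of all the remaining steps is at most $R_i^2$. By Theorem~\ref{th:track}(i), the last iterate is $(4P\eta,2G)$-close. This proves $(\mathrm C_j)$.

\subsection{$(\mathrm C_{j+1})$ implies $(\mathrm V_j)$}

Consider a segment that satisfies the hypotheses of $(\mathrm V_j)$, and suppose for a contradiction that its diameter is less than $\rho/P=\ell_0$. We record two facts about its iterates.
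\begin{itemize}
\item[(a)] If an iterate is $(r,G')$-close with $r\le\rho$, then $G'>G\ge\Gmin$. In particular, every iterate has slope greater than $\Gmin$. This verifies the lower bounds required whenever we apply $(\mathrm C_{j+1})$ or Lemma~\ref{lm:short} below.
\item[(b)] Let $p$ and a later iterate $x$ belong to one copy of $U(c,m)$ with $c<M$. Suppose that
\[
\sigma:=\|p-x\|\ge\eta_c:=Pr_c^2/\rho=P^{-23}\ell_{c+1}
\]
and that $p$ is $(\sigma/P,G')$-close. Then $x$ is $(j+1,PG')$-regular. This is Theorem~\ref{th:anchor}, since the cost from $p$ to $x$ is at most $r_c^2$.
\end{itemize}
Let $W_m:=P^{3+2^m}$, so that $W_0=P^4$ and $W_m=W_{m-1}^2/P^3$.

\medskip\noindent\textbf{Claim.} \emph{Suppose that a part of the segment follows $U(c,m)$ from an $(r_c,G')$-close point, and that all its iterates are $(j+1,G')$-regular. Then its diameter is at least $\ell_c$, or one of its iterates has slope at most $G'/W_m$.}

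\medskip
We use induction on $M-c+m$. For $c=M$ we have $\ell_M\le2^{-H}R$, so the diameter is at least $\ell_M$ by Lemma~\ref{lm:short} and (a). From now on, let $c<M$, and assume that the diameter of the part is less than $\ell_c$.

\medskip\noindent\textbf{The case $m=0$.} Consider one of the blocks $B_j(\ell)$, where $\ell=P^{-i}\ell_c$, and suppose that it starts at a $(P^{-12}\ell,G')$-close point. Its cost satisfies $\sqrt Q\le P^{-13}\ell$. By Theorem~\ref{th:track}(i), each copy of $C_{j+1}(2P^{-12}\ell)$ in it starts at a $(2P^{-12}\ell,G')$-close point. By $(\mathrm C_{j+1})$ with $\eta=0$, each copy ends with slope at most $10G'$. Applying Lemma~\ref{lm:step}(i) to the $P^{37}$ steps that follow these copies, we see that the time of the block satisfies
\begin{equation}\label{eq:time}
\Gamma\ge P^{37}\cdot\frac{P^{-32}\ell}{10G'}=\frac{P^5\ell}{10G'}.
\end{equation}

The first block starts as required. By Theorem~\ref{th:track}(iii) and \eqref{eq:time}, it ends at a $(P^{-13}\ell_c,20P^{-5}G')$-close point. If a later block $B_j(\ell)$ starts at a $(P^{-12}\ell,G'')$-close point with $G''\le G'$, then by Theorem~\ref{th:track}(ii) and \eqref{eq:time} it ends at a $(P^{-13}\ell,G''+10P^{-17}G')$-close point. There are $H$ blocks, so the level $G''$ never exceeds $21P^{-5}G'$, and every block starts as required. The final list $Z(P^{-H}\ell_c)$ thus starts at a $(P^{-H}\ell_c,21P^{-5}G')$-close point. By Lemma~\ref{lm:short}, it ends with slope at most $105P^{-5}G'\le G'/W_0$.

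\medskip\noindent\textbf{The case $m\ge1$.} We go through the four parts of \eqref{eq:rec}. Let $G_1:=G'/W_{m-1}$.

\emph{Part 1: $U(c,m-1)$.} By the induction hypothesis, it contains an iterate $p$ with $s(p)\le G_1$.

\emph{Part 2: $C_{j+1}(r_c)$.} By Theorem~\ref{th:track}(i), applied from $p$, this part starts at an $(r_c,G_1)$-close point. Let $x$ be any of its iterates. If $\|x-p\|\ge\eta_c$, then $x$ is $(j+1,PG_1)$-regular by (b). Otherwise, $x$ is $(\eta_c,G_1)$-close. By $(\mathrm C_{j+1})$ with the level $PG_1$ and $\eta=\eta_c$, the part ends at a $(4P\eta_c,10PG_1)$-close point. This point is $(r_{c+1},P^2G_1)$-close.

\emph{Part 3: $U(c+1,m)$.} Since $P^2G_1\le G'$, the induction hypothesis applies with the original level $G'$. If it yields an iterate with slope at most $G'/W_m$, we are done. Otherwise, this part contains iterates $p'$ and $p''$ with $\|p'-p''\|\ge\ell_{c+1}$. By Theorem~\ref{th:track}(i), all its iterates, including $p'$, $p''$ and the last one, are $(2r_{c+1},P^2G_1)$-close.

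\emph{Part 4: $U(c,m-1)$.} Every iterate $x$ of this part is at distance $\sigma\ge\ell_{c+1}/2$ from at least one of $p'$ and $p''$. Since $\sigma\ge\eta_c$ and $\sigma/P\ge2r_{c+1}$, fact (b) shows that $x$ is $(j+1,P^3G_1)$-regular. Since $2r_{c+1}\le r_c$, the part starts at an $(r_c,P^3G_1)$-close point. The induction hypothesis, with the level $P^3G_1$, gives an iterate with slope at most
\[
P^3G_1/W_{m-1}=G'/W_m.
\]
This proves the Claim.

\medskip
Apply the Claim to $V_j(\rho)=U(0,M)$ with $G'=\Gmax$; its hypotheses hold by \eqref{eq:gmax}. The diameter is less than $\ell_0$, so some iterate has slope at most $\Gmax/W_M\le\Gmin$. This contradicts (a), and $(\mathrm V_j)$ follows.

\subsection{Proof of Theorem~\ref{th:main}}\label{sec:mainproof}

The bound on $K$ is in Lemma~\ref{lm:cost}. The induction above proves $(\mathrm C_0)$. Since $s(x_\star)=0$, the point $x_0$ is $(R,\Gmin)$-close, and every point is $(0,\Gmin)$-regular. Statement $(\mathrm C_0)$ with $\eta=0$ gives $s(x_K)\le10\Gmin$. By \eqref{eq:step} and Lemma~\ref{lm:cost}, $\|x_K-x_\star\|^2\le2R^2$. Hence
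\[
F(x_K)-F_\star\le s(x_K)\|x_K-x_\star\|\le15\Gmin R.
\]
If $g\equiv0$, then $s(x_0)\le LR$, so $\Gmax=2LR$.

\subsection{Proof of Corollary~\ref{co:universal}}

The sequence is made of rounds $i=1,2,\dots$. Round $i$ concatenates, for $d'=1,\dots,i$, the list $C_0(2^i)$ built for the dimension $d'$ and the parameter
\[
H_{i,d'}:=\left\lfloor\frac{2^{i/(306d')}}{1000d'}\right\rfloor,
\]
omitting those $d'$ for which $H_{i,d'}=0$. By Lemma~\ref{lm:cost}, this list has at most $2^i$ entries and costs at most $(1000d')^{-41}4^i$. The first $i$ rounds therefore have at most $i2^{i+1}\le4^i$ entries and cost at most $4^i/3$.

Given $K$, let $i:=\lfloor\log_4K\rfloor$. Take $K$ so large that $i\ge d$, $H_{i,d}\ge1$ and $\|x_0-x_\star\|^2\le\frac234^i$. By Lemma~\ref{lm:step}, all iterates of the first $i$ rounds lie in $\cB(x_\star,2^i)$ and have slope at most $\max\{s(x_0),2^{i+1}L\}$. Theorem~\ref{th:main} thus applies to the list with $d'=d$ in round $i$. Its last iterate $x_k$ has $k\le K$ and
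\[
\max\{s(x_k),F(x_k)-F_\star\}\le15\sqrt K\,\max\{s(x_0),2L\sqrt K\}\,2^{-H_{i,d}}.
\]
Since $H_{i,d}\ge K^{1/(612d)}/(2000d)-1$, the right-hand side is at most $\exp(-K^{1/(700d)})$ for all sufficiently large $K$.

\end{document}
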